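# Two Fundamental Limits on Speed Observation for Mechanical Systems with Periodic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Ortega designed a constant-gain adaptive speed observer for mechanical systems with zero Riemann symbols, and asked for an extension to other systems. We show that their condition marks a limit on the accuracy of all observers, provided the inertia matrix and the potential forces are periodic, as in revolute robots. For frictionless motions and small white noise, we compute exactly the least mean-square error over all observers and momentum coordinates. Up to a term sublinear in the speed, its time integral is $\pi$ times the product of the noise amplitudes times the number of conjugate points of the motion. For a given input, it is bounded in the speed if and only if the Riemann symbols vanish. For fully actuated systems and small bounded noise, we determine the best noise gain at speed $S$, in the worst case over friction coefficients between zero and a given bound. With actuators sized for that friction, its order is $1$, $\sqrt S$ or $S$. The two assumptions of Romero and Ortega separate the three cases.

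## 1 Introduction

The speed of a simple mechanical system can be recovered from its position by a globally exponentially convergent observer [3]. That observer dominates the Coriolis forces with an injection gain that grows with the estimated speed. Gains that grow with the speed also appear in the Luenberger design of [9] and in the intrinsic designs of [1,6], where they compensate for curvature.

When the inertia matrix has *zero Riemann symbols* (ZRS), a change of coordinates removes the Coriolis forces [24,25] and a constant gain is enough. Romero and Ortega [21] used this to build an adaptive observer for unknown friction and disturbances. They need a second assumption on the location of the friction, and they leave systems without ZRS as an open problem. Later adaptive designs include [20,22]. Large gains are avoided because they amplify noise, and the merits of competing designs are still debated [10,19].

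These works study particular observers. They do not tell us whether a better design could be as insensitive to noise without ZRS as a constant-gain design is with it. We prove that none can when the inertia matrix and the potential forces are periodic. For small white noise and no friction, we give an exact formula for the optimal error. For small bounded noise and full actuation, we find the optimal growth of the noise gain with the speed, in the worst case over a range of friction coefficients containing zero. Both lower bounds apply to adaptive observers. The matching upper bounds assume that the friction is known.

The closest result we know is the Bode-type formula of [12], which relates the optimal *output* error of a linear time-invariant plant to its unstable poles. Our formula concerns the unmeasured half of the state, holds along arbitrary frictionless motions, and is governed by oscillation rather than instability. Its spectral side is a finite-time relative of the rotation number of [15]. The link with ZRS comes from the theorem of Burago and Ivanov [8]. The bounded-noise result needs a different rigidity statement, about closed geodesics on tori, which we prove here.

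Section 2 poses the two problems and Section 3 sets up the geometry. Sections 4 and 5 treat white and bounded noise. Examples follow in Section 6 and open questions in Section 7.

*Notation.* We write $|\cdot|$ for the Euclidean or induced norm, and $e_i$ for the Euclidean basis. For velocities at $q$, we put $\langle v,w\rangle:=v^\top M(q)w$ and $\|v\|^2:=\langle v,v\rangle$. The *speed* is $\|\dot q\|$, and $\operatorname{dist}$ is the associated Riemannian distance. The letters $c,C$ denote positive constants that may change from line to line. They depend on the fixed data of the problem, but never on the speed bound $S$, the initial state or the small parameters $\varepsilon,\delta$.

## 2 Formulation of Two Noisy Speed Observation Problems

Consider the port-Hamiltonian system

$$
\dot q=\nabla_{\mathbf p}H,\qquad
\dot{\mathbf p}=-\nabla_qH-\mathfrak R\nabla_{\mathbf p}H+u+d,\qquad
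H=\tfrac12\mathbf p^\top M^{-1}(q)\mathbf p+V(q). \tag{1}
$$

Here $q,\mathbf p\in\mathbb R^n$, $M=M^\top>0$, and $\mathfrak R=\operatorname{diag}\{r_i\}\ge0$ is the viscous friction matrix. The force $u(t)$ is known and the disturbance $d(t)$ is not. We denote the state by $x$, written as $(q,\mathbf p)$ or $(q,\dot q)$.

**Assumption 2.1.** $M$ and $\nabla V$ are smooth and $2\pi$-periodic in each $q_i$.

This assumption is in force throughout. It covers revolute joints, and also translational coordinates on which $M$ and $\nabla V$ do not depend. It makes $M$ a Riemannian metric on the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$.

Let $\mathcal F\subset\{1,\dots,n\}$ index the coordinates that may have friction. The two assumptions of [21] are the following.

- **(C1)** $M^{-1}=TT^\top$ for a smooth square matrix $T(q)$ whose columns are commuting vector fields. This is equivalent to ZRS [25].
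- **(C2)** The rows of this $T$ indexed by $\mathcal F$ are constant.

### 2.1 White noise

Let $\mathfrak R=0$. Fix a smooth input on $[0,t_f]$ and a solution $x^*$ of (1) with $d=0$. Components of $u$ may be zero, so the system may be underactuated. Perturb this motion by taking

$$
d=\varepsilon\sigma_d\dot w_1,\qquad y=q+\varepsilon\sigma_y\dot w_2,\qquad
q(0)=q^*(0),\qquad \mathbf p(0)=\mathbf p^*(0)+\varepsilon\zeta .
$$

The signal $y$ is measured, and $\sigma_d,\sigma_y>0$. The standard Wiener processes $w_1,w_2$ and the vector $\zeta\sim N(0,\beta I_n)$ are independent.

An observer may estimate a transformed momentum, such as $T^\top(q)\mathbf p$, and its accuracy depends on that choice. We allow every choice. A *momentum coordinate* at time $t$ is a $C^1$ map $\Phi(q,\mathbf p)\in\mathbb R^n$ whose Jacobian in $\mathbf p$ satisfies $\Phi_{\mathbf p}^\top\Phi_{\mathbf p}=M^{-1}$ at $x^*(t)$. Define

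$$
e(t):=\sup_{\beta,L>0}\ \inf_\Phi\ \liminf_{\varepsilon\to0}\ \inf_{\hat p}\
\mathbb E\min\big\{L,\ \varepsilon^{-2}|\hat p-\Phi(x(t))|^2\big\},
\qquad
\mathcal E:=\int_0^{t_f}e(t)\,dt. \tag{2}
$$

The estimate $\hat p$ ranges over all measurable functions of the record of $y$ on $[0,t]$, and may use knowledge of $x^*$. The supremum over $\beta$ expresses that the initial velocity is unknown on the scale of the noise. The truncation at $L$, usual in small-noise statistics, can only lower the error.

The first problem is to compute $\mathcal E$.

### 2.2 Bounded noise

Let $0\le r_i\le\bar r$ for $i\in\mathcal F$, and $r_i=0$ otherwise. For $S\ge1$, call a motion *admissible* if

$$
\|\dot q\|\le S,\qquad |u_i|\le\bar u(1+S)\ \ (i\in\mathcal F),\qquad |u_i|\le\bar u\ \ (i\notin\mathcal F).
$$

The constant $\bar u$ is fixed, with

$$
\bar u>\sup|\nabla V|,\qquad \bar u\ge\bar r\sup|M^{-1/2}|. \tag{3}
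$$

Thus the system is fully actuated, and the actuators can balance the potential and friction forces with a margin.

An *observer* is any deterministic causal map from $(y,u)$ to a state estimate $\hat x$. It may depend on $S$ and $\mathfrak R$. We measure its error with the coordinate-free distance

$$
\Delta\big((q,v),(q',v')\big):=\inf_g\big\{\operatorname{length}(g)+\|\Pi_gv-v'\|\big\},
$$

where $g$ joins $q$ to $q'$ and $\Pi_g$ is parallel transport along $g$. Other error measures are treated in Remark 5.2.

Let $\gamma_{\mathfrak R}(S)$ be the infimum of all $\gamma\ge1$ for which some observer guarantees

$$
\sup_t\operatorname{dist}(y,q)\le\varepsilon,\quad \sup_t|d|\le\delta
\quad\Longrightarrow\quad
\limsup_{t\to\infty}\Delta(\hat x,x)\le\gamma\varepsilon+\delta \tag{4}
$$

on all admissible motions, for all sufficiently small $\varepsilon,\delta$.

The second problem is to find the growth of $\gamma^*(S):=\sup_{\mathfrak R}\gamma_{\mathfrak R}(S)$.

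**Remark 2.1.** An adaptive observer in the sense of [21] must work for all $r_i\ge0$ and all constant disturbances, including zero. It has less information than the observers above. Lower bounds on $\mathcal E$ and $\gamma^*$ therefore apply to it.

## 3 A Suitable Geometric Representation

Let $D$ denote covariant differentiation along a curve. Then (1) reads

$$
M(q)D\dot q=u+d-\nabla V-\mathfrak R\dot q. \tag{5}
$$

Let $K\xi:=\operatorname{Riem}(\xi,\dot q)\dot q$ be the curvature operator along the curve. It is symmetric with respect to $\langle\cdot,\cdot\rangle$. Jacobi fields along a geodesic are the solutions of $D^2J+KJ=0$.

Under (C1), the columns of $T$ are orthonormal and commute, so they are parallel by Koszul's formula. Hence $T$ and its first derivatives are bounded. Also, $T$ is unique up to a constant orthogonal factor, so (C2) does not depend on its choice. There is a map $Q$ with $\nabla Q=T^{-1}$, and $p:=T^\top\mathbf p$ satisfies [21,25]

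$$
\tfrac{d}{dt}Q(q)=p,\qquad \dot p=F(q,p,u)+T^\top d,\qquad
F:=T^\top\big[u-\nabla V-\mathfrak RTp\big]. \tag{6}
$$

In this case $\Delta(x,x')=\operatorname{dist}(q,q')+|p-p'|$, whose second term is the error used in [21].

For any $M$, a smooth family of motions $x_\varepsilon$ with position variation $\xi$ satisfies

$$
\Delta(x_0,x_\varepsilon)=\varepsilon\big(\|\xi\|+\|D\xi\|\big)+O(\varepsilon^2). \tag{7}
$$

Indeed, only curves of length $O(\varepsilon)$ compete in the infimum, and their parallel transports agree up to $O(\varepsilon^2)$.

Now let $\mathfrak R=0$. The linearization of (1) along $x^*$, with force perturbation $f$, is

$$
\dot\xi=A\xi+M^{-1}\mu,\qquad \dot\mu=-B\xi-A^\top\mu+f, \tag{8}
$$

where $A=\partial(M^{-1}\mathbf p)/\partial q$ and $B=\nabla_q^2H$. Eliminating $\mu=M(\dot\xi-A\xi)$ gives $\mathcal L\xi=-f$, with

$$
\mathcal L\xi:=-\dot\mu-A^\top\mu-B\xi .
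$$

With the boundary conditions $\xi(0)=\xi(t)=0$, the operator $\mathcal L$ is self-adjoint on $L_2(0,t;\mathbb R^n)$. Its quadratic form is the second variation of the action $\int(\frac12\|\dot q\|^2-V+u^\top q)$:

$$
\begin{aligned}
\mathcal I_t(\xi)&=\int_0^t\big[\|\dot\xi-A\xi\|^2-\xi^\top B\xi\big]ds\\
&=\int_0^t\big[\|D\xi\|^2-\langle K\xi,\xi\rangle-\operatorname{Hess}(V-u^\top q)(\xi,\xi)\big]ds.
\end{aligned} \tag{9}
$$

The covariant Hessian in (9) is bounded independently of the speed.

Denote the eigenvalues by $\lambda_1(t)\le\lambda_2(t)\le\cdots$, and $L_2$-orthonormal eigenfunctions by $\phi_j$. Let $\operatorname{ind}$ be the number of negative eigenvalues at $t=t_f$. By Morse's index theorem, it counts the *conjugate points* of the motion with multiplicity. These are the times in $(0,t_f)$ at which a nonzero solution of $\mathcal L\xi=0$, $\xi(0)=0$, vanishes again.

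## 4 The Limit under White Noise

### 4.1 Two preliminary lemmas

Put $\eta:=\sigma_d/\sigma_y$.

**Lemma 4.1.** For $0<t\le t_f$,

$$
e(t)=\sigma_d^2\sum_j\frac{\|\dot\phi_j(t)\|^2}{\lambda_j(t)^2+\eta^2}.
$$

**Proof.** Fix $\beta$, $L$ and $\Phi$. Since the noise is additive, $(\xi^\varepsilon,\mu^\varepsilon):=(x-x^*)/\varepsilon$ converges almost surely, uniformly on $[0,t]$, to the solution of (8) with

$$
f=\sigma_d\dot w_1,\qquad \xi(0)=0,\qquad \mu(0)=\zeta .
$$

The data are equivalent to $\xi^\varepsilon+\sigma_y\dot w_2$. Condition on $(\zeta,w_1)$. By the Cameron–Martin formula, the total variation distance between the law of the data and that of $\xi+\sigma_y\dot w_2$ is at most $\min\{1,|\xi^\varepsilon-\xi|_{L_2}/\sigma_y\}$. The loss in (2) is bounded and Lipschitz. Hence the optimal risk converges to that of estimating $\Phi_q\xi(t)+\Phi_{\mathbf p}\mu(t)$ in the linear Gaussian model.

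Let $P$ be the Kalman–Bucy error covariance of $(\xi(t),\mu(t))$ in that model. It is positive definite because (8) is controllable from $f$. By Anderson's lemma [2], adding an independent vector to a centered Gaussian vector $Z$ cannot decrease $\mathbb E\min\{L,|Z|^2\}$. The optimal risk is therefore this expectation, with $Z$ of covariance

$$
[\Phi_q\ \ \Phi_{\mathbf p}]\,P\,[\Phi_q\ \ \Phi_{\mathbf p}]^\top\ \ge\ \Phi_{\mathbf p}\Sigma_\beta\Phi_{\mathbf p}^\top,
\qquad \Sigma_\beta:=P_{22}-P_{21}P_{11}^{-1}P_{12}.
$$

Equality holds for $\Phi_q=-\Phi_{\mathbf p}P_{21}P_{11}^{-1}$, and Anderson's lemma shows that this choice is optimal. Letting $L\to\infty$ gives

$$
e(t)=\sup_\beta\operatorname{tr}(M^{-1}\Sigma_\beta).
$$

We now use the least-squares form of the Kalman–Bucy filter; see, for example, [4]. It states that $z^\top P^{-1}z$ is the minimum of

$$
\beta^{-1}|\mu(0)|^2+\int_0^t\big(\sigma_d^{-2}|f|^2+\sigma_y^{-2}|\xi|^2\big)ds
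$$

over solutions of (8) with $\xi(0)=0$ and final state $z$. The matrix $\Sigma_\beta^{-1}$ is the lower right block of $P^{-1}$. So, as $\beta\to\infty$, the number $b^\top\Sigma_\beta^{-1}b$ decreases to

$$
\min\Big\{\sigma_d^{-2}\!\int_0^t\!\big(|\mathcal L\xi|^2+\eta^2|\xi|^2\big)ds\ :\ \xi(0)=\xi(t)=0,\ \ M\dot\xi(t)=b\Big\}.
$$

Expand $\xi=\sum a_j\phi_j$; the series converges in $H^2$. The cost becomes $\sigma_d^{-2}\sum(\lambda_j^2+\eta^2)a_j^2$, and the constraint becomes $\sum a_jM\dot\phi_j(t)=b$. The minimum is $b^\top\Sigma^{-1}b$, where

$$
\Sigma=\sigma_d^2\sum_j\frac{M\dot\phi_j(t)\dot\phi_j(t)^\top M}{\lambda_j^2+\eta^2}.
$$

Thus $\Sigma_\beta$ increases to $\Sigma$, and taking the trace proves the lemma. ∎

The next proof uses a dimension count known from the theory of the density of states [11].

**Lemma 4.2.** Suppose $\|\dot q^*\|\le S$ on $[0,t_f]$, with $S\ge2$. Let $\nu(\Lambda)$ be the number of eigenvalues $\lambda_j(t_f)$ in $[-\Lambda,\Lambda]$. Then, with constants independent of $u$,

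$$
\operatorname{ind}\le CS,\qquad \nu(S)\le \frac{CS}{\log S},\qquad \nu(\Lambda)\le C(S+\sqrt\Lambda).
$$

**Proof.** We have $|A|\le CS$ and $|B|\le CS^2$. Divide $[0,t_f]$ into $\lceil t_f/h\rceil$ intervals of length at most $h$.

For $h=c/S$, Poincaré's inequality makes (9) positive on fields that vanish at all division points. This gives the first bound.

If $\xi$ and $\mu$ vanish at the left end of an interval, Gronwall's inequality applied to (8) gives, on that interval,

$$
S|\xi|+|\mu|\le e^{CSh}\int|\mathcal L\xi|\,ds .
$$

Since $|\dot\xi|\le C(S|\xi|+|\mu|)$, it follows that

$$
|\xi|_{L_2}\le Ch^2e^{CSh}|\mathcal L\xi|_{L_2}. \tag{10}
$$

Suppose $\nu(\Lambda)>2n\lceil t_f/h\rceil$. Then some nonzero combination of the corresponding eigenfunctions has $\xi=\mu=0$ at every left end. It satisfies (10) on all of $[0,t_f]$, and also $|\mathcal L\xi|_{L_2}\le\Lambda|\xi|_{L_2}$. This is impossible if $Ch^2e^{CSh}\Lambda<1$.

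With $c$ small, take $h=c(\log S)/S$ for the second bound and $h=c/(S+\sqrt\Lambda)$ for the third. ∎

### 4.2 First fundamental limit

**Proposition 1.** Consider (1) with $\mathfrak R=0$, under Assumption 2.1. Fix $t_f$, $\sigma_y$, $\sigma_d$ and a smooth input.

(i) Along every motion, with $\operatorname{arccot}$ taking values in $(0,\pi)$,

$$
\mathcal E=\sigma_y\sigma_d\sum_j\operatorname{arccot}\frac{\sigma_y\lambda_j(t_f)}{\sigma_d}. \tag{11}
$$

(ii) Along every motion, $\mathcal E\ge\frac\pi2\sigma_y\sigma_d\operatorname{ind}$. If the speed never exceeds $S$, where $S\ge2$, then

$$
\big|\,\mathcal E-\pi\sigma_y\sigma_d\operatorname{ind}\,\big|\le\frac{CS}{\log S}. \tag{12}
$$

(iii) If (C1) holds, then $\mathcal E\le C$ for all initial states. Suppose (C1) fails, and let $\mathcal B_S\subset\mathbb T^n\times\mathbb R^n$ be the set of initial states $(q,\mathbf p)$ of speed at most $S$. For all large $S$, we have $\mathcal E\le CS$ on $\mathcal B_S$, and $\mathcal E\ge cS$ on at least a fixed positive fraction of its volume.

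**Proof.** (i) After rescaling $[0,t]$ to a fixed interval, the form $\mathcal I_t$ depends smoothly on $t$. By the minimax principle, each $\lambda_j(t)$ is locally Lipschitz and nonincreasing, and tends to $+\infty$ as $t\to0$.

Fix a time $t$ at which all $\lambda_j$ are differentiable, and put $\phi_j^\tau(s):=\phi_j(st/\tau)$. First-order perturbation theory [16] gives

$$
\dot\lambda_j=\frac{d}{d\tau}\Big[\mathcal I_\tau(\phi_j^\tau)-\lambda_j(t)\int_0^\tau|\phi_j^\tau|^2ds\Big]_{\tau=t}.
$$

For a multiple eigenvalue, this holds after summing over the indices that share it.

The moving endpoint contributes $\|\dot\phi_j(t)\|^2$. The variation of the function is $-(s/t)\dot\phi_j(s)$. Since $\mathcal L\phi_j=\lambda_j\phi_j$, integration by parts reduces its contribution to the boundary term $-2\|\dot\phi_j(t)\|^2$. We obtain Hadamard's formula $\dot\lambda_j=-\|\dot\phi_j(t)\|^2$.

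By Lemma 4.1, for almost every $t$,

$$
e(t)=-\sigma_d^2\sum_j\frac{\dot\lambda_j}{\lambda_j^2+\eta^2}
=\sigma_y\sigma_d\sum_j\frac{d}{dt}\operatorname{arccot}\frac{\lambda_j}{\eta}.
$$

All terms are nonnegative, so termwise integration gives (11).

(ii) Each negative eigenvalue contributes at least $\pi/2$ to the sum in (11). This proves the first claim.

Let $\mathcal N(\lambda)$ count the eigenvalues below $\lambda$, so that $\mathcal N(0)=\operatorname{ind}$. Formula (11) gives

$$
\frac{\mathcal E}{\sigma_y\sigma_d}-\pi\operatorname{ind}
=\int_{-\infty}^\infty\big(\mathcal N(\lambda)-\mathcal N(0)\big)\frac{\eta\,d\lambda}{\lambda^2+\eta^2}.
$$

Now $|\mathcal N(\lambda)-\mathcal N(0)|\le\nu(|\lambda|)$. By Lemma 4.2, the range $|\lambda|\le S$ contributes at most $CS/\log S$ in absolute value, and the rest at most $C$.

(iii) Under (C1) we have $K=0$. Writing (9) in a parallel frame and using the minimax principle gives $\lambda_j(t_f)\ge cj^2-C$ along every motion. Hence the sum (11) is uniformly bounded.

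Suppose (C1) fails. By (5), the speed changes by at most $C$ on $[0,t_f]$. So (12) and Lemma 4.2 give $\mathcal E\le CS$ and $\operatorname{ind}\le CS$ on $\mathcal B_S$.

The theorem of Burago and Ivanov [8] states that *a Riemannian torus without conjugate points is flat*. Therefore some geodesic, which we parametrize with speed $1/3$, has a negative second variation on an interval $[0,\ell]$.

In the time $s=S(t-t_0)$, equation (5) and the suitably normalized form (9) differ from their geodesic versions by $O(S^{-2})$, uniformly in $t_0$. By continuity, there is a nonempty open set $\mathcal U\subset\mathcal B_{1/2}$ with the following property for all large $S$. Whenever

$$
\big(q(t_0),\mathbf p(t_0)/S\big)\in\mathcal U, \tag{13}
$$

the form (9) is negative on some field supported in $[t_0,t_0+\ell/S]$.

Choose the initial state uniformly in $\mathcal B_S$. For large $S$, every motion satisfying (13) starts in $\mathcal B_S$. The Hamiltonian flow preserves volume, so (13) has probability $\operatorname{vol}\mathcal U/\operatorname{vol}\mathcal B_1$ for each $t_0$.

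Apply this to $\lfloor t_fS/\ell\rfloor$ consecutive intervals. Negative fields on different intervals span a negative subspace, so the mean of $\operatorname{ind}$ is at least $cS$. Since $\operatorname{ind}\le CS$ everywhere, $\operatorname{ind}\ge cS/2$ on a fixed fraction of $\mathcal B_S$. Part (ii) completes the proof. ∎

**Remark 4.1.** The matrix $\Sigma_\beta$ is the covariance of the momentum given the noisy record *and the exact current position*. The growth in (iii) therefore does not come from evaluating a change of coordinates at a noisy position. At a conjugate point, neighboring motions meet with different velocities, and the observer has to tell them apart.

## 5 The Limit under Bounded Noise

### 5.1 A geometric constant and two lemmas on closed geodesics

Define

$$
\kappa:=\sup\big\{\|DJ(0)\|\ :\ \|J(s)\|\le1\ \text{ for all } s\le0\big\},
$$

where $J$ ranges over the Jacobi fields along unit-speed geodesics. This number is finite because $K$ is bounded.

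Under (C1), Jacobi fields are affine in a parallel frame, so $\kappa=0$. We need the converse. The theorem of [8] does not give it, because a Jacobi field with two zeros need not stay bounded in the past.

The proof below adapts three known ideas. Long families of loops can be deformed to almost minimal mean energy [5]. Smith theory compares periodic orbits with their iterates; see [23]. In dimension two, tori foliated by closed geodesics in every class are flat [14].

**Lemma 5.1.** If $K$ vanishes along every closed geodesic of $(\mathbb T^n,M)$, then (C1) holds.

**Proof.** Fix a nonzero $h\in2\pi\mathbb Z^n$ and let $\ell:=\lim_{m\to\infty}\operatorname{dist}(0,mh)/m$. The triangle inequality gives

$$
\operatorname{dist}(q,q+mh)\ge m\ell\qquad\text{for all } q \text{ and all } m\ge1. \tag{14}
$$

Steps 1–3 show that

$$
\operatorname{dist}(q,q+h)=\ell\qquad\text{for all } q. \tag{15}
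$$

*Step 1: two families of loops.* Fix $a>\ell^2$. For a prime $m$, consider curves with $g(t+m)=g(t)+mh$, and their mean energy $\frac1m\int_0^m\|\dot g\|^2dt$. Let $g_m$ be such a curve whose restriction to $[0,m]$ is a shortest geodesic from $0$ to $mh$. Its speed tends to $\ell$.

Take a smooth function $\psi$ with $\psi(s+2\pi)=\psi(s)+2\pi$, whose values lie in $2\pi\mathbb Z$ except on a fraction $\alpha$ of each period. Let $\theta$ be the $m$-periodic triangular wave between $0$ and $2\pi$. For $q\in\mathbb R^n$, define

$$
f_0(q)(t):=q+th,\qquad f_1(q)(t):=g_m(t)+\sum_i\psi\big(q_i+\theta(t)\big)e_i .
$$

The vector added to $g_m$ lies in $2\pi\mathbb Z^n$ except during a fraction at most $n\alpha$ of the time. For fixed $\psi$, its derivative is $O(1/m)$. Hence the mean energy of $f_1(q)$ is at most $\ell^2+C\alpha+o(1)$ as $m\to\infty$, uniformly in $q$. Fix $\alpha$ and then $m$ so that this is less than $a$.

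Both families commute with lattice translations, and so does the linear homotopy between them. Choose $b>a$ above all the mean energies in this homotopy.

*Step 2: Morse theory.* We use broken geodesics, as in [18, §16]. Let $\mathcal X$ be the manifold of sequences $(z_j)_{j\in\mathbb Z}$ in $\mathbb R^n$ with $z_{j+mN}=z_j+mh$, modulo simultaneous lattice translation. Put

$$
E:=\frac Nm\sum_{j=0}^{mN-1}\operatorname{dist}(z_j,z_{j+1})^2,\qquad \mathcal X^a:=\{E\le a\}.
$$

The function $E$ is proper. For $N$ large it is smooth on $\{E<b+1\}$, and its critical points there are closed geodesics. Increase $a$ and $b$ slightly so that they are regular values.

Sampling a curve at the times $j/N$ does not increase its mean energy. Thus $f_0$ and $f_1$ give homotopic maps $\mathbb T^n\to\mathcal X^b$, and $f_1$ takes values in $\mathcal X^a$.

By hypothesis, the Hessian at a critical point is $\frac2m\int_0^m\|D\xi\|^2dt$, restricted to broken Jacobi fields. It is positive definite on the subspace $\xi(0)=0$, which has codimension $n$. By compactness, a $C^2$-small Morse perturbation of $E$, supported in $\{a<E<b\}$, has only critical points of index at most $n$ there. Hence, with coefficients in $\mathbb Z_m$,

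$$
H_k(\mathcal X^b,\mathcal X^a)=0\qquad\text{for } k>n. \tag{16}
$$

*Step 3: Smith theory.* The shift $\tau:(z_j)\mapsto(z_{j+N})$ generates a smooth action of $\mathbb Z_m$ that preserves $E$. Its fixed set is

$$
\mathcal Y=\{z_{j+N}=z_j+h\ \text{ for all } j\}.
$$

Write $\mathcal Y^a=\mathcal Y\cap\mathcal X^a$. The pair $(\mathcal X^b,\mathcal X^a)$ can be triangulated equivariantly [13]. Smith's theorem [7, Ch. III, §3] then gives exact sequences

$$
H^{\rho}_{k+1}\longrightarrow H^{\bar\rho}_k\oplus H_k(\mathcal Y^b,\mathcal Y^a)\longrightarrow H_k(\mathcal X^b,\mathcal X^a).
$$

Here $\{\rho,\bar\rho\}=\{1-\tau,\ 1+\tau+\dots+\tau^{m-1}\}$, in either order. The group $H^\rho_k$ is the homology of the image of $\rho$ in the relative chain complex, and the second arrow is induced by inclusions.

The groups $H_k^\rho$ vanish for large $k$. By (16) and descending induction, they vanish for all $k>n$. Taking $k=n$ shows that

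$$
H_n(\mathcal Y^b,\mathcal Y^a)\to H_n(\mathcal X^b,\mathcal X^a)\quad\text{is injective.}
$$

The map $f_0$ takes values in $\mathcal Y^b$. Let $\omega\in H_n(\mathcal Y^b)$ be the image under $f_0$ of the fundamental class of $\mathbb T^n$. It vanishes in $H_n(\mathcal X^b,\mathcal X^a)$, because $f_0$ is homotopic to $f_1$. By injectivity it vanishes in $H_n(\mathcal Y^b,\mathcal Y^a)$. So it comes from $H_n(\mathcal Y^a)$.

The evaluation $(z_j)\mapsto z_0\in\mathbb T^n$ sends $\omega$ to the fundamental class. It therefore maps $\mathcal Y^a$ onto $\mathbb T^n$. On $\mathcal Y^a$, the Cauchy–Schwarz inequality gives $\operatorname{dist}(z_0,z_0+h)^2\le a$. Letting $a\downarrow\ell^2$ proves (15).

*Step 4: a parallel frame.* Let $g,g'$ be shortest geodesics from $q$ to $q+h$, parametrized on $[0,1]$. By (14) and (15), $g$ followed by $g'+h$ is a shortest curve. It has no corner, so $\dot g(1)=\dot g'(0)$. It follows that $g$ is unique and projects to a closed geodesic.

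Put $X_h(q):=\dot g(0)$. This field is continuous by uniqueness. Since $K=0$ along $g$, there are no conjugate points on $g$. The implicit function theorem, applied to $\exp_q(X)=q+h$, then shows that $X_h$ is smooth.

Varying $q$ in a direction $\xi$ gives a periodic Jacobi field with $D^2J=0$, and hence $DJ=0$. But $DJ(0)$ is the covariant derivative of $X_h$ in the direction $\xi$. So $X_h$ is parallel.

Parallel fields commute, and the flow of $X_h$ is $q\mapsto q+th+O(1)$. The flow of $\sum a_iX_{2\pi e_i}$ is therefore $q\mapsto q+2\pi t\sum a_ie_i+O(1)$. Thus the $n$ parallel fields $X_{2\pi e_i}$ are linearly independent. Orthonormalizing them with constant coefficients gives the columns of $T$. ∎

**Lemma 5.2.** If (C1) fails, then $\kappa>0$.

**Proof.** By Lemma 5.1, there is a unit-speed closed geodesic along which $K\not\equiv0$. Let $\mathcal Z$ be the space of parallel fields $Z$ along its infinite extension with $KZ\equiv0$. Then $\dim\mathcal Z<n$.

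For a Jacobi field $J$ and $Z\in\mathcal Z$, the function $\langle J,Z\rangle$ is affine, because $K$ is symmetric. The Jacobi fields that are everywhere orthogonal to $\mathcal Z$ thus form a space of dimension $2(n-\dim\mathcal Z)>0$.

The shift by one period acts invertibly on this space. Take a complex eigenvector. After reversing the geodesic if necessary, its eigenvalue has modulus at least one. Its real or imaginary part is then a nonzero Jacobi field $J$ that is bounded on every half-line $(-\infty,s]$.

This field is not parallel, since a parallel Jacobi field belongs to $\mathcal Z$. Shift time so that $DJ(0)\ne0$, and normalize. ∎

### 5.2 Indistinguishable motions

The next lemma is the two-point bound of optimal recovery [17], repeated in time.

**Lemma 5.3.** Let $x,x'$ be admissible motions on $[t_0,t_1]$ with the same $\mathfrak R$, the same input and the same initial state. Suppose $\operatorname{dist}(q,q')\le2\varepsilon$ and $|d|,|d'|\le\delta$. Then, for every observer, there are an admissible motion and a measurement that satisfy the premise of (4) and give an asymptotic error of at least $\frac12\Delta(x(t_1),x'(t_1))$.

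**Proof.** Give the observer the midpoint of $q$ and $q'$ as its measurement. By the triangle inequality, its error at $t_1$ is at least the stated value for one of the two motions. Declare that motion to be the true one.

Next, with $d=0$ and $y=q$, steer it back to the common initial state. To do so, brake along a geodesic, move slowly from rest to rest, and accelerate along a geodesic. By (3) and (5), this is admissible if $D\dot q$ is kept small. Repeat the construction indefinitely. Causality ensures that later choices do not change earlier estimates. ∎

### 5.3 Second fundamental limit

**Proposition 2.** Consider (1) under Assumption 2.1, with the friction range and actuator bounds of Section 2.2.

(i) If (C1) and (C2) hold, then $\gamma^*(S)\le C$.

(ii) If (C1) holds and (C2) fails, then $c\sqrt S\le\gamma^*(S)\le C\sqrt S$.

(iii) If (C1) fails, then $\kappa>0$ and, as $S\to\infty$,

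$$
\kappa S-C\ \le\ \gamma^*(S)\ \le\ (2\kappa+o(1))\,S .
$$

In each case the order of growth is attained by an $n$-dimensional observer that uses $S$ and $\mathfrak R$. This observer satisfies (4) for all $\varepsilon,\delta$ and all initial estimates.

**Proof.** *Step 1: upper bounds under (C1).* Take the observer of [21] without its adaptation laws:

$$
\hat p=p_I+kQ(y),\qquad \dot p_I=-k\hat p+F(y,\hat p,u),\qquad \hat x=\big(y,T(y)\hat p\big).
$$

Put $z:=p_I+kQ(q)-p$. Since $|Q(y)-Q(q)|\le\operatorname{dist}(y,q)$, we have $|\hat p-p-z|\le k\varepsilon$. By (6),

$$
\dot z=-\big[kI_n+T^\top(y)\mathfrak RT(y)\big](\hat p-p)+F(y,p,u)-F(q,p,u)-T^\top(q)d .
$$

Let $L_F$ be a Lipschitz constant of $F$ in $q$, valid for admissible $p$ and $u$. The matrix $T^\top\mathfrak RT$ is bounded and positive semidefinite, so

$$
\limsup_{t\to\infty}\Delta(\hat x,x)\le\Big(2k+C+\frac{L_F}{k}\Big)\varepsilon+\frac Ck\,\delta .
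$$

If $b_i^\top$ is the $i$th row of $T$, then

$$
F=\sum_i b_i\,\big(u_i-\partial_iV-r_ib_i^\top p\big).
$$

Thus $L_F\le CS$. Under (C2), the terms of size $S$ do not depend on $q$, and $L_F\le C$. Choosing $k=\max\{C,\sqrt{L_F}\}$ gives the upper bounds in (i) and (ii).

*Step 2: a finite-dimensional observer in general.* We use a reduced-order version of the observer of [9]. Write (5) as $\ddot q=a(q,\dot q,u)+M^{-1}d$. Let $\operatorname{sat}$ be the projection onto a Euclidean ball of radius $CS$ that contains all admissible velocities. Set

$$
\hat v=v_I+ky,\qquad \dot v_I=-k\hat v+a(y,\operatorname{sat}\hat v,u),\qquad \hat x=(y,\hat v).
$$

On that ball, $a$ has Lipschitz constant $CS$ in the velocity and $CS^2$ in the position. Hence $z:=v_I+kq-\dot q$ satisfies $|\hat v-\dot q-z|\le Ck\varepsilon$ and

$$
|\dot z+kz|\le CS|z|+C(k^2+S^2)\varepsilon+C\delta .
$$

Also, $\Delta(\hat x,x)\le C|\hat v-\dot q|+CS\varepsilon$. Taking $k$ to be a large multiple of $S$ gives (4) with $\gamma\le CS$.

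*Step 3: the constant $2\kappa$.* Fix $\kappa'>\kappa$. Consider two admissible motions on $[t-1,t]$ with the same $u$ and $\mathfrak R$, and with $|d|\le1$. Put

$$
m:=\sup\operatorname{dist}(q,q')+S^{-3/2}|d-d'|_{L_\infty}.
$$

We claim that, for all large $S$,

$$
m\le1/S\quad\Longrightarrow\quad\Delta\big(x(t),x'(t)\big)\le\kappa'Sm. \tag{17}
$$

Suppose this fails along a sequence with $S\to\infty$. Necessarily $m>0$. Rescale time by $S$, so that the interval becomes $[-S,0]$. Both curves now have speed at most one and solve the geodesic equation up to $o(1)$.

The field $\xi:=(q'-q)/m$ is bounded. Subtracting the two equations gives

$$
|\xi_{ss}|\le C\big(|\xi|+|\xi_s|\big)+CS^{-1/2}.
$$

By interpolation, $\xi_s$ and $\xi_{ss}$ are bounded too. After lattice translations, pass to a subsequence that converges locally in $C^1$. Then $q$ tends to a geodesic on $(-\infty,0]$ of speed at most one. Since $m\to0$, the field $\xi$ tends to a Jacobi field $J$ along it, with $\|J\|\le1$.

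We have $\|DJ(0)\|\le\kappa$. For a nonconstant geodesic this follows by rescaling to unit speed. For a constant one, $J$ is affine and bounded, so $DJ=0$. Transport along the segment from $q$ to $q'$ now gives

$$
\limsup\frac{\Delta(x(t),x'(t))}{Sm}\le\|DJ(0)\|\le\kappa .
$$

This contradiction proves (17).

At each $t\ge1$, let the observer choose an admissible motion on $[t-1,t]$, with the given input, that minimizes

$$
\sup\operatorname{dist}(y,q')+S^{-3/2}|d'|_{L_\infty},
$$

and output its final state. A minimizer exists by the Arzelà–Ascoli theorem and weak-$*$ compactness. The true motion is a competitor, so $m\le2(\varepsilon+S^{-3/2}\delta)$. For large $S$ and small $\varepsilon,\delta$, (17) gives (4) with $\gamma=2\kappa'S$.

*Step 4: the lower bound in (iii).* Lemma 5.2 gives $\kappa>0$. Let $J$ be a Jacobi field along a unit-speed geodesic $g$, with $\|J\|\le1$ on $(-\infty,0]$. Then $\|DJ\|\le\kappa$ on that half-line.

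Fix a smooth $\chi:[-1,0]\to[0,1]$ that equals $0$ near $-1$ and $1$ near $0$. With $S':=S-\frac12$, define on $[-S,0]$

$$
q(t):=g(S't),\qquad \xi(t):=\chi(t/S)J(S't),\qquad q':=\exp_q(2\varepsilon\xi).
$$

The curve $q$ solves (5) with $d=0$ and the admissible input $u=\nabla V(q)+\mathfrak R\dot q$. The curve $q'$ has the same initial state and is admissible for small $\varepsilon$. It solves (5) with the same input and the disturbance

$$
d'=2\varepsilon\big[M(D^2\xi+K\xi)+\nabla^2V\,\xi+\mathfrak R\dot\xi\big]+O(\varepsilon^2).
$$

In terms of derivatives of $\chi$ and $J$ with respect to their own arguments,

$$
D^2\xi+K\xi=S^{-2}\chi''J+2(S'/S)\,\chi'\,DJ .
$$

This is bounded independently of $S$, and $|\dot\xi|\le CS$. Therefore $|d'|\le C(1+|\mathfrak R|S)\varepsilon$ for small $\varepsilon$.

By (7),

$$
\tfrac12\Delta\big(x(0),x'(0)\big)\ge\varepsilon S'\|DJ(0)\|-O(\varepsilon^2).
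$$

Apply Lemma 5.3, let $\varepsilon\to0$ with $S$ fixed, and take the supremum over $J$. This gives

$$
\gamma_{\mathfrak R}(S)\ge\kappa S-C\big(1+|\mathfrak R|S\big). \tag{18}
$$

The choice $\mathfrak R=0$ proves the lower bound in (iii).

*Step 5: the lower bound in (ii).* Fix any allowed $\mathfrak R$. Since (C2) fails, there are $i\in\mathcal F$, $q_0$ and $\xi_0$ with $\nabla b_i(q_0)\xi_0\ne0$.

On $[-1,0]$, take

$$
u=\nabla V(q_0),\qquad q\equiv q_0,\qquad q'=q_0+\theta\chi(t)\xi_0,
$$

with $\theta>0$ small. This requires $d=0$ and $|d'|\le C\theta$. For $t>0$, remove the disturbance and apply to both motions the admissible input $u=\nabla V(q_0)+\bar uSe_i$.

Put $\Omega:=\sqrt{\bar uS}$, $s:=\Omega t$ and $\varpi:=p/\Omega$. Then (6) becomes

$$
q_s=T(q)\varpi,\qquad \varpi_s=b_i(q)+O(1/\Omega),
$$

where the remainder is estimated in $C^1$ on compact sets. For the limit system, the sensitivity to $\theta$ at $\theta=0$ is

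$$
\partial_\theta\varpi(s)=s\,\nabla b_i(q_0)\xi_0+O(s^2).
$$

Fix $s_1>0$ at which it is nonzero, and stop at $t_1=s_1/\Omega$.

For large $S$ and small $\theta$, both speeds stay below $C\sqrt S\le S$, and

$$
\operatorname{dist}(q,q')\le C\theta\ \text{ on } [-1,t_1],\qquad |p(t_1)-p'(t_1)|\ge c\sqrt S\,\theta .
$$

Lemma 5.3, with $\varepsilon=\delta=C\theta$, gives $\gamma_{\mathfrak R}(S)+1\ge c\sqrt S$ for large $S$. Since $\gamma_{\mathfrak R}\ge1$, the claimed bound follows for all $S\ge1$ after decreasing $c$. ∎

**Remark 5.1.** The lower bound in (ii) holds for each fixed friction matrix. It is caused by the large actuator forces available on the coordinates in $\mathcal F$. By (18), linear growth in (iii) holds for each sufficiently small friction matrix. We do not claim it for a fixed, known and large one. When $\mathcal F$ is empty, the inputs are bounded independently of $S$, and the gain is bounded if and only if the system has ZRS.

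**Remark 5.2.** The linear lower bound does not depend on the choice of $\Delta$. Suppose (C1) fails and the error is $|\hat p-W(q)\dot q|$, with $W$ any smooth, periodic, invertible matrix. Lemma 5.3 still applies. Step 4 gives a lower bound $cS-C$ as soon as some bounded Jacobi field changes $W(q)\dot q$ to first order.

Such a field always exists. If $W(q)\dot q$ is not conserved along some geodesic $g$, take $J=\dot g$. Otherwise its components are $\langle X_i,\dot q\rangle$ for a frame of periodic Killing fields $X_i$. These cannot all commute, since they would then define coordinates in which $M$ is constant. The bounded Jacobi field $X_j$ changes $\langle X_i,\dot q\rangle$ by $\langle[X_j,X_i],\dot q\rangle$, which is nonzero for some $i,j$ and some state.

## 6 Physical Examples

### 6.1 Constant inertia matrix

Both (C1) and (C2) hold for every $\mathcal F$. For a given input, the white-noise error is bounded over all initial states. The gain $\gamma^*(S)$ is bounded, even with friction in all coordinates.

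### 6.2 Two-link planar arm

Take $V=0$ and

$$
M=\begin{bmatrix}a_1+a_2+2a_3\cos q_2&a_2+a_3\cos q_2\\ a_2+a_3\cos q_2&a_2\end{bmatrix},
\qquad a_i>0,\quad a_1a_2>a_3^2 .
$$

The stretched arm rotates freely along $q^*=(\Omega t,0)$. The linearization is

$$
M(0)\ddot\xi+a_3\Omega^2e_2e_2^\top\xi=0 .
$$

Its conjugate points are simple and occur at the multiples of $\pi/\omega$, where

$$
\omega=\Omega\sqrt{\frac{a_3(a_1+a_2+2a_3)}{a_1a_2-a_3^2}} .
$$

By (12), the least time-averaged mean-square error is

$$
\mathcal E/t_f=\sigma_y\sigma_d\,\omega+O(\Omega/\log\Omega).
$$

For the Pendubot inertia parameters listed in [9], $\omega\approx1.56\,\Omega$. The same oscillation is a bounded Jacobi field, and it gives $\kappa\ge\sqrt{a_3/(a_1a_2-a_3^2)}$ in Proposition 2(iii).

### 6.3 Spider crane

The crane of [21] satisfies Assumption 2.1. It satisfies (C1) with

$$
T=\begin{bmatrix}a_1&0&-a_2\cos q_3\\0&a_1&-a_2\sin q_3\\0&0&a_3\end{bmatrix},\qquad a_i>0 .
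$$

For a given input, its white-noise error is therefore bounded in the speed.

With friction only in the swing angle, $\mathcal F=\{3\}$, the noise gain is bounded. If $\mathcal F$ contains a translational coordinate, (C2) fails and the gain is at most $C\sqrt S$. These upper bounds apply to the underactuated crane, since its inputs are among those allowed. The matching lower bound in Proposition 2(ii) concerns the crane with all three coordinates actuated.

## 7 Future Research

The results do not exclude convergent adaptive observers for systems without ZRS. They show that, in the periodic case, the noise sensitivity of any such observer must grow with the speed. Our upper bounds assume known friction, and the additional cost of estimating it remains to be determined.

Formula (11) rests on the self-adjointness of $\mathcal L$, which friction destroys. A version for dissipative systems would be useful. In Proposition 2(iii), we have left open the case of a fixed large friction matrix and the exact constant between $\kappa$ and $2\kappa$.

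Finally, the topology of the torus is used both in [8] and in Lemma 5.1. Finding the systems that admit speed-independent accuracy when the inertia matrix is not periodic will require a different argument.
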